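\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\HH}{\mathbb H}
\newcommand{\XX}{\mathcal X}
\newcommand{\ind}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Detection Threshold of Bayesian Variable Selection\\ in Nonlinear Regression, to Second Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose a prior gives weight $\omega=e^{-L}$ to the structures that can represent how a variable acts on the response. \citet{luo} proved that the posterior includes the variable half of the time once the information index reaches $(2/\lambda+o(1))L$, where $\lambda\le1$ is an efficiency. That theorem has no rate and assumes that spurious structures do not win. Both points were left as open problems, and we address both. For mixtures of Gaussian processes we show that the index needed for detection with probability $q$ is
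\[
\frac2\lambda\Big\{L+\Omega(N)+z_q\sqrt{vN}\Big\}
\]
up to smaller terms. Here $N\asymp L$ is the first-order sample size, $z_q$ is a normal quantile, $v$ is a likelihood-ratio variance, and $\Omega$ is an explicit functional of the kernels and the truth. On compact designs this covers all continuous kernels. For general priors with an $L_4$ envelope we obtain the same Gaussian window around a deterministic centre. We also prove that spurious structures are eventually rejected under nested squared-exponential priors, although the models being compared are all misspecified. In Luo's example, with truth $\sin(x_1x_2)+0.8x_3$, the median threshold exceeds $2L$ by $\sqrt L$ times an explicit, nonconstant periodic function of $\log L$, up to $o(\sqrt L)$.
\end{abstract}

\section{Introduction}\label{sec:intro}

A Bayesian selector finds a relevant variable only after the data have overcome the prior odds against the way that variable acts. The odds can be long, because a particular interaction is one structure among many. This matters for amortized selectors such as SelectPFN \citep{luo}, whose prior is fixed during pretraining. To design such a prior, one needs to know how many observations a small prior weight costs.

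Theorem~2 of \citet{luo} gives the leading term. Let $\kappa^2$ be the conditional effect of the variable, $\sigma^2$ the noise variance, and $t_{1/2}$ the smallest information index $n\kappa^2/\sigma^2$ at which the variable is selected at least half of the time. Under moment, sieve and gap conditions, and an assumed bound on spurious structures,
\begin{equation}\label{eq:luo}
t_{1/2}\big/\log(1/\omega)\longrightarrow 2/\lambda\qquad(\omega\to0).
\end{equation}
The remainder matters. In the numerical example of that paper the ratio in \eqref{eq:luo} is still $4.0$ at $\log(1/\omega)=13.6$, twice its limit. An explicit second-order term, and a proof of the spurious-inclusion bound for nonparametric priors, are listed there as open.

We show that the remainder has two sources. Sampling noise in the likelihood ratio spreads detection over a window of width $\sqrt{\log(1/\omega)}$, but does not move the median at that order. The cost of learning the regression function within each model moves the whole window, and can be much larger or much smaller than its width.

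\paragraph{Contributions.}
\begin{enumerate}
\item \emph{Width and shape of the transition.} For priors with an $L_4$ envelope, every quantile of the threshold is determined up to $o(\sqrt{\log(1/\omega)})$ (Theorem~\ref{thm:window}). When the informative structures can approximate the truth, the bound on the width needs no sieve condition.
\item \emph{An explicit second-order term.} For Gaussian-process mixtures, \eqref{eq:luo} holds at every quantile without the fourth-moment, sieve and clipped-gap hypotheses, and we compute the next term (Theorem~\ref{thm:main}).
\item \emph{Control of spurious inclusion.} For nested squared-exponential priors with Gaussian covariates, the Bayes factor of the spurious structures is at most $e^{-c\log^2n}$ with probability tending to one (Theorem~\ref{thm:spurious}).
\item \emph{A closed form.} For Luo's example we verify all hypotheses and evaluate the expansion (Corollary~\ref{cor:toy}).
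\end{enumerate}
Section~\ref{sec:related} discusses earlier work, Section~\ref{sec:setup} fixes the setting, Section~\ref{sec:theory} states the results, and Section~\ref{sec:disc} describes their limits. The proofs are in Appendix~\ref{app}.

\section{Related work}\label{sec:related}

\subsection{Asymptotics of Bayes factors}
Exponential rates for marginal likelihoods under misspecification were obtained by \citet{shalizi} and \citet{cmb}, and \eqref{eq:luo} rests on a bound of this kind. Finer results are classical in regular parametric models. There the log evidence has a $\log n$ correction \citep{cb}, and the log Bayes factor of two separated models has Gaussian fluctuations \citep[see][]{hm}. \citet{ph} derive sample sizes for Bayes factors based on a normal estimate. In nonparametric models the correction can exceed the $\sqrt n$ scale of the fluctuations, so it cannot be discarded in a central limit theorem. We control its variance by the Efron--Stein inequality, a device that \citet{dbl} used for empirical transport costs.

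\subsection{The evidence of a Gaussian process}
\citet{skf} bound the cumulative log loss of a Gaussian process by a log-determinant plus a squared norm. The closest result to our Proposition~\ref{prop:gp} is due to \citet{jbm}. They assume power-law eigenvalues and coefficients, and polynomial sup-norm bounds on the eigenfunctions. For a truth in the support of the prior they find the leading term of the noise-averaged log evidence, and our formula reduces to theirs in that case. For a truth outside the support they obtain the linear term with an $o(n)$ error. A model that omits a relevant variable is always of the second kind, and that error contains the term we need. Our misspecification correction is a kernel version of the trace in parametric criteria for misspecified models \citep[see][]{ll}.

\subsection{Rejecting superfluous components}
\citet{jt} prove selection consistency for correctly specified Gaussian-process regression. \citet{rr} give Bayes-factor rates for misspecified models of fixed dimension. The spurious-inclusion problem of \citet{luo} compares models that are both misspecified and infinite-dimensional.

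\section{Problem setup}\label{sec:setup}

We observe $n$ independent copies of $(X,Y)$, where $Y=f_0(X)+\varepsilon$, the covariate $X\sim P_X$ lies in $\mathbb R^p$, and $\varepsilon\sim N(0,\sigma^2)$ is independent of $X$. The noise level is known. After dividing the responses, the truth and the prior draws by $\sigma$, we take $\sigma=1$, except in Section~\ref{sec:toy}. The norm $\|\cdot\|$ and supports of priors refer to $L_2(P_X)$, and prior draws are jointly measurable. Let $p_f$ be the density of one observation under $f$, and put
\[
\Lambda_f=\prod_{i\le n}\frac{p_f}{p_{f_0}}(X_i,Y_i),\qquad \Lambda(\mu)=\int\Lambda_f\,d\mu(f).
\]

Fix a variable $x_j$. As in \citet{luo}, the prior is
\[
\Pi_\omega=\omega\Pi^I+(1-\omega)\{\rho\Pi^0+(1-\rho)\Pi^S\},\qquad 0<\rho\le1 .
\]
Draws from the null part $\Pi^0$ ignore $x_j$. The informative part $\Pi^I$ and the spurious part $\Pi^S$ use it. Their evidences are $\Lambda^0,\Lambda^I,\Lambda^S$, and the inclusion probability $\pi_j$ is the posterior weight of the last two parts. Only $\omega$ varies. Define
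\begin{gather*}
h=\E[f_0\mid X_{-j}],\qquad \kappa=\|f_0-h\|,\qquad \psi=\inf_{f\in\supp\Pi^I}\|f_0-f\|,\qquad \lambda=1-\psi^2/\kappa^2,\\
a=(\kappa^2-\psi^2)/2,\qquad L=\log(1/\omega),\qquad N=L/a,\qquad W_n=\log(\Lambda^I/\Lambda^0).
\end{gather*}
Fix $q\in(0,1)$ and a starting sample size $n_0$, and write $z_q=\Phi^{-1}(q)$. The \emph{detection threshold} is
\[
t_q=\kappa^2n_q,\qquad n_q=\min\{n\ge n_0:\ \Prob(\pi_j>\tfrac12)\ge q\}.
\]
Finally, fix $\tau\in(0,1)$ and let $\delta_n=\Prob\{(1-\rho)\Lambda^S>\tau\rho\Lambda^0\}$. This probability does not depend on $\omega$.

\begin{assumption}[Basic conditions]\label{ass:basic}
(a) $f_0$ and the prior draws are in $L_2(P_X)$, $h\in\supp\Pi^0$, and $\psi<\kappa$. (b) $\sup_{n\ge n_0}\delta_n<q$.
\end{assumption}

For $n_0=1$ and $q=\frac12$, the threshold is Luo's $t_{50}$, and (b) is the spurious-inclusion hypothesis behind \eqref{eq:luo}. Part (b) is automatic if there is no spurious part. If $\delta_n\to0$, it holds for any $q$ once $n_0$ is large enough.

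When $g\in\supp\Pi^I$ attains the distance $\psi$, the log likelihood ratio $\xi=\log(p_g/p_h)(X,Y)$ has mean $a$ and variance
\[
v=\|g-h\|^2+\tfrac14\Var\{(f_0-h)^2(X)-(f_0-g)^2(X)\}>0 .
\]

\section{Theory}\label{sec:theory}

All statements about thresholds are for $\omega\to0$.

\paragraph{Status of the assumptions.}
Theorem~\ref{thm:window} replaces Luo's moment and clipped-gap conditions by an envelope, and for $\psi>0$ asks for a well-separated best approximation. Theorem~\ref{thm:main} treats Gaussian priors, which have no envelope. Both use Assumption~\ref{ass:basic}(b), which Theorem~\ref{thm:spurious} proves for a nonparametric class. Corollary~\ref{cor:toy} has no unverified hypothesis.

\subsection{Detection occurs in a Gaussian window}\label{sec:window}

A measure $\mu$ satisfies the \emph{sieve condition at radius $r$} if there is $\beta>r^2$ with the following property. For all $\epsilon,c,R>0$ and large $n$, outside a set of $\mu$-mass at most $e^{-\beta n}$, the functions clipped to $[-c,c]$ are covered by $e^{o(n)}$ balls of radius $\epsilon$ in the sup norm on $[-R,R]^p$. This is condition (U$^\sharp$2) of \citet{luo}. We call $g\in\supp\Pi^I$ \emph{well separated} if $\|f_0-g\|=\psi$ and, for every $\epsilon>0$,
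\[
\inf\{\|f_0-f\|:f\in\supp\Pi^I,\ \|f-g\|\ge\epsilon\}>\psi .
\]

\begin{theorem}[Detection window]\label{thm:window}
Let Assumption~\ref{ass:basic} hold. Suppose that $f_0$ and almost all draws from $\Pi^0$ and $\Pi^I$ are bounded in absolute value by one function $F\in L_4(P_X)$. Put $n_*=\min\{n:\E W_n\ge L\}$.
\begin{enumerate}
\item[(i)] Let $\Pi^0$ satisfy the sieve condition at radius $\kappa$. If $\psi=0$, put $g=f_0$. If $\psi>0$, let $\Pi^I$ satisfy the sieve condition at radius $\psi$ and have a well-separated $g$. Then $\kappa^2n_*\sim2L/\lambda$ and $t_q=\kappa^2n_*+O(\sqrt L)$. If also $\delta_n\to0$, then
\[
t_q=\kappa^2n_*+\frac2\lambda z_q\sqrt{vN}+o(\sqrt L).
\]
\item[(ii)] Let $\psi=0$, with no sieve condition on either prior. Then $t_q=\kappa^2n_*+O(\sqrt L)$, and
\[
2\le\liminf t_q/L\le\limsup t_q/L\le\kappa^2/\mathcal I,
\]
where $\mathcal I>0$ is the conditional mutual information of $Y$ and the $j$th covariate given the others.
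\end{enumerate}
\end{theorem}

In (i), the shape of the transition depends on the priors only through $g$ and $h$, however slowly the posteriors contract. The complexity of the priors enters through the centre, which we compute next.

\subsection{An explicit second-order term for Gaussian-process priors}\label{sec:gp}

Let $\Pi^0$ and $\Pi^I$ be finite mixtures of centred Gaussian processes, with kernels that are bounded and continuous on $\supp P_X$. We identify a component with its kernel $k$. Let $\HH_k$ be its reproducing kernel Hilbert space and $T_k$ its integral operator on $L_2(P_X)$. The support of the component is the closure of $\HH_k$ \citep[Lemma 5.1]{vv}. Let $h_k$ be the orthogonal projection of $f_0$ on this closure. For real $n>0$ define
\begin{align*}
D_k(n)&=\log\det(I+nT_k),\\
A_k(n)&=\min_{f\in\HH_k}\{n\|h_k-f\|^2+\|f\|_{\HH_k}^2\}=n\ip{h_k}{(I+nT_k)^{-1}h_k},\\
M_k(n)&=n\,\E[(Y-h_k(X))^2\ell_{k,n}(X)],\qquad
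\ell_{k,n}(x)=\sup_{f\in\HH_k}\frac{f(x)^2}{\|f\|_{\HH_k}^2+n\|f\|^2},
\end{align*}
with $0/0=0$. The first is the volume penalty, the second is the cost of approximating $h_k$, and the third is the gain from fitting residuals. Set
\[
\Omega_k=\tfrac12(D_k+A_k-M_k),\qquad B_k=1+D_k+A_k .
\]
A \emph{squared-exponential term} is a kernel $s^2\exp\{-\sum_{l\in U}(x_l-x_l')^2/(2\theta_l^2)\}$ with $U\ne\emptyset$ and $s,\theta_l>0$.

\begin{assumption}[Regular component]\label{ass:reg}
The function $f_0-h_k$ is bounded, and one of the following holds.
\begin{enumerate}
\item[(a)] $P_X$ has compact support and $h_k$ is bounded.
\item[(b)] $P_X=N(0,I_p)$, $k$ is a finite sum of squared-exponential terms, and $|h_k(x)|\le C(1+|x|)$.
\end{enumerate}
\end{assumption}

Case (a) imposes no eigenvalue decay, no eigenfunction bound, no design density and no smoothness of the truth.

\begin{proposition}[Evidence of a misspecified Gaussian process]\label{prop:gp}
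Let $f_0\in L_2(P_X)$ and $R_k=\log\Lambda_{h_k}-\log\Lambda(k)$. Then $\E|R_k|=o(n)$. Under Assumption~\ref{ass:reg}, $\E|R_k-\Omega_k(n)|=o(B_k(n))$.
\end{proposition}

Call a component of $\Pi^I$ or $\Pi^0$ \emph{leading} if it minimizes $\|f_0-h_k\|$ within its part. Leading null components have $h_k=h$. Put
\[
\Omega=\min_{k\text{ leading in }\Pi^I}\Omega_k-\min_{k\text{ leading in }\Pi^0}\Omega_k,\qquad B=\max_{k\text{ leading}}B_k .
\]
Let $\gamma_n$ be the probability that non-leading components supply more than half of $\Lambda^I$ or more than half of $\Lambda^0$.

\begin{theorem}[Second-order detection threshold]\label{thm:main}
Let Assumption~\ref{ass:basic} hold for such mixtures.
\begin{enumerate}
\item[(i)] With no further condition, $t_q/L\to2/\lambda$, and $\gamma_n\to0$ as $n\to\infty$.
\item[(ii)] Suppose that $\delta_n\to0$, that the leading components satisfy Assumption~\ref{ass:reg}, and that the leading informative components have a common projection $g$, as they do when $\psi=0$. Then
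\begin{equation}\label{eq:main}
t_q=\frac2\lambda\Big\{L+\Omega(N)+z_q\sqrt{vN}\Big\}+o(B(N))+O(\bar\delta\sqrt L),
\end{equation}
where $\bar\delta=\sup_{n\ge N/2}(\delta_n+\gamma_n)\to0$. If the non-leading components also satisfy Assumption~\ref{ass:reg}, then $\gamma_n=O(\max_kB_k(n)/n)$.
\end{enumerate}
\end{theorem}

The error in \eqref{eq:main} is always $o(B(N)+\sqrt L)$. For two Gaussian processes with no spurious part, $\bar\delta=0$, so the expansion resolves terms far below the width of the window. Two such cases, on a compact design with bounded $f_0$, show the range of behaviour.
\begin{itemize}
\item If the two operators have finite ranks $d_I$ and $d_0$, then
\[
\lambda t_{1/2}=2L+(d_I-d_0+o(1))\log L .
\]
\item Let the null operator have finite rank. Let the informative one have eigenvalues asymptotic to $i^{-b}$, with $b>1$, and let $f_0$ belong to its Hilbert space. Then $A_k$ is bounded, and comparing the sums $D_k$ and $M_k$ with integrals gives
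\[
t_{1/2}-2L\sim\frac{(b-1)\pi}{b\sin(\pi/b)}\Big(\frac{2L}{\kappa^2}\Big)^{1/b}.
\]
\end{itemize}
Thus the second-order term can be of order $L^\alpha$ for any $\alpha\in(0,1)$.

\subsection{Spurious squared-exponential structures are rejected}\label{sec:spurious}

A spurious component can gain likelihood by fitting the unexplained signal $f_0-h$ as if it were noise. For squared-exponential kernels its volume penalty eventually outweighs this gain, at every signal-to-noise ratio.

\begin{theorem}[Spurious-inclusion control]\label{thm:spurious}
Let Assumption~\ref{ass:basic}(a) hold with $P_X=N(0,I_p)$, $f_0-h$ bounded and $|h(x)|\le C(1+|x|)$. Let $\Pi^0$ and $\Pi^S$ be finite mixtures of centred Gaussian processes whose kernels are finite sums of squared-exponential terms. Suppose that each spurious kernel $k$ has a term involving $x_j$ and satisfies $\|f_0-h_k\|\ge\kappa$. When equality holds, suppose that deleting all terms involving $x_j$ gives a component $k_0$ of $\Pi^0$ with $h_{k_0}=h$ and $A_{k_0}(n)=o(\log^2n)$. Then, for some $c>0$,
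\[
\Prob\big(\Lambda^S/\Lambda^0\le e^{-c\log^2n}\big)\to1 .
\]
In particular, $\delta_n\to0$.
\end{theorem}

The inequality $\|f_0-h_k\|\ge\kappa$ is necessary, by Proposition~\ref{prop:gp}. The condition on $A_{k_0}$ holds if $h\in\HH_{k_0}$, and also in the example below. Terms of any interaction order are allowed.

\subsection{A closed form for the interaction example}\label{sec:toy}

Consider the prior of \citet[Corollary 2]{luo}, with general $\sigma$. Here $X\sim N(0,I_6)$, $f_0=\sin(x_1x_2)+0.8x_3$ and $j=1$. A structure has a term $s_0^2e^{-(x_l-x_l')^2/2}$ for each active variable. It may also have one term $s^2e^{-|x_U-x_U'|^2/2}$ on an active pair $U$. All structures have positive weight. The informative ones are those with $U=\{1,2\}$, and the remaining structures that use $x_1$ are spurious. The index is $n\kappa^2/\sigma^2$, with $\kappa^2=(1-5^{-1/2})/2$. Let $\varphi=(1+\sqrt5)/2$ and
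\[
\Psi(u)=\frac12\sum_{i\in\mathbb Z}\operatorname{sech}\big(u-(4i+3)\log\varphi\big).
\]

\begin{corollary}[The interaction example]\label{cor:toy}
For all $\sigma,s_0,s>0$ we have $\delta_n\to0$. For every $q\in(0,1)$ and every sufficiently large fixed $n_0$,
\[
t_q=2L+\sqrt{2L}\left\{\frac1{s\kappa}\Psi\Big(\log\frac{s\sqrt{2L}}{\kappa}\Big)+2z_q\sqrt{1+\frac{\Var\sin^2(X_1X_2)}{4\sigma^2\kappa^2}}\right\}+o(\sqrt L).
\]
\end{corollary}

The function $\Psi$ is positive, with period $4\log\varphi$ and mean $\pi/(8\log\varphi)$. It is not constant, since the Fourier transform of $\operatorname{sech}$ has no zeros. Hence $t_{1/2}-2L\asymp\sqrt L$, but $(t_{1/2}-2L)/\sqrt L$ has no limit.

\citet{luo} fitted a $\sqrt L$ correction to simulations, as a heuristic motivated by a Chebyshev bound. The order is correct. At the median, however, the fluctuation term vanishes, and the correction comes from approximating $\sin(x_1x_2)$.

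\begin{remark}[The starting size $n_0$ is needed]\label{rem:burn}
Multiply $\sigma,s_0,s$ by a common factor tending to zero, and take $n=1$. The spurious structure with all six variables and $U=\{3,4\}$ has a larger predictive variance than every null structure. Since $f_0(X)\ne0$ almost surely, its Bayes factor against $\Pi^0$ diverges in probability. For a small enough factor, $x_1$ is therefore selected at $n=1$ with probability above $\frac12$, whatever $\omega$ is. So Assumption~\ref{ass:basic}(b) with $n_0=1$ fails for some variances in this example.
\end{remark}

\section{Discussion}\label{sec:disc}

Equation~\eqref{eq:main} puts the weight of a structure and the choice of its kernel on one scale. To the order considered, lowering $\Omega(N)$ by a given amount has the same effect as raising $\log\omega$ by that amount. The first-order law does not distinguish kernels with the same support, although they can differ in threshold by a power of $L$.

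\paragraph{Limitations.}
\begin{itemize}
\item \emph{Setting.} Like \eqref{eq:luo}, the results concern the exact posterior, at fixed $p$ and with known Gaussian noise. They do not bound the error of a trained network.
\item \emph{Priors.} Unbounded non-Gaussian priors, such as networks with Gaussian weights, fall outside both second-order theorems. For non-Gaussian priors with an envelope, the centre $n_*$ is not evaluated beyond first order.
\item \emph{Spurious structures.} Theorem~\ref{thm:spurious} covers squared-exponential kernels with Gaussian covariates. For other priors with a spurious part, the conditions on $\delta_n$ remain hypotheses.
\end{itemize}

\appendix
\section{Proofs}\label{app}

Constants $c,C$ may change from line to line and never depend on $n$ or $\omega$. Write $P_n=\Prob(\pi_j>\frac12)$ at sample size $n$, and $S_n=\sum_{i\le n}\xi_i$. Selection means that
\[
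\omega\Lambda^I+(1-\omega)(1-\rho)\Lambda^S>(1-\omega)\rho\Lambda^0 .
\]
Hence, for $\omega\le\frac12$ and $C_0=\log\{2/((1-\tau)\rho)\}$,
\begin{equation}\label{eq:sandwich}
\Prob(W_n>L)\le P_n\le\Prob(W_n>L-C_0)+\delta_n .
\end{equation}

\subsection{Proofs for Section~\ref{sec:window}}

\begin{lemma}[Cited: {\citealp[Lemma 8]{luo}}]\label{lem:luo}
Let the restriction of a prior $\mu$ to a measurable set $\mathcal A$ satisfy the sieve condition at radius $r$. Suppose that for every $\epsilon>0$ there are $c,R$ with
\[
\inf_{f\in\mathcal A}\E\big[\ind_{[-R,R]^p}(X)\{\operatorname{clip}_cY-\operatorname{clip}_cf(X)\}^2\big]\ge1+r^2-\epsilon,
\]
where $\operatorname{clip}_c$ is truncation to $[-c,c]$. Then $\Prob\{\int_{\mathcal A}\Lambda_f\,d\mu>2e^{-n(r^2-\epsilon)/2}\}\to0$ for every $\epsilon>0$.
\end{lemma}

\begin{lemma}[Stability of the evidence]\label{lem:stable}
Let $f_0$, $f_*$ and the draws of $\mu$ have envelope $F\in L_4(P_X)$. Let $R_n=\log\Lambda_{f_*}-\log\Lambda(\mu)$. Then $\E(R_{n+1}-R_n)^2\le C$ and $\Var R_n\le Cn$. If the posterior $\mu_n$ satisfies $\mu_n(\|f-f_*\|\ge\epsilon)\to0$ in probability for every $\epsilon>0$, then $\E(R_{n+1}-R_n)^2\to0$ and $\Var R_n=o(n)$.
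\end{lemma}
\begin{proof}
Let $(X,Y)$ be observation $n+1$ and $\Delta=R_{n+1}-R_n$. Then $e^{-\Delta}=\int(p_f/p_{f_*})(X,Y)\,d\mu_n$. Moreover,
\[
|\log(p_f/p_{f_*})|\le|f-f_*|(|\varepsilon|+2F)\le\Gamma:=2F(|\varepsilon|+2F),\qquad \E\Gamma^2<\infty .
\]
So $|\Delta|\le\Gamma$ and $|e^{-\Delta}-1|\le e^\Gamma(|\varepsilon|+2F)\int|f-f_*|(X)\,d\mu_n$. Under consistency, the last integral has mean at most $\E\int\|f-f_*\|\,d\mu_n\to0$. Thus $\Delta\to0$ in probability, and in $L_2$ by uniform integrability. The inequality of \citet{es}, $\Var R_n\le n\E(R_n-R_{n-1})^2$, gives the variance bounds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:window}]
\emph{Step 1 (consistency).} Let $f_*\in\supp\mu$ and let $\mathcal B$ be a ball around $f_*$. Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\log\Lambda(\mu)\ge\log\mu(\mathcal B)+\int\log\Lambda_f\,\mu(df\mid\mathcal B).
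\end{equation}
By the law of large numbers, and shrinking $\mathcal B$, we get $\liminf n^{-1}\log\Lambda(\mu)\ge-\|f_0-f_*\|^2/2$ almost surely.

Take $(\mu,f_*)=(\Pi^0,h)$ or $(\Pi^I,g)$, and let $\mathcal A=\{f\in\supp\mu:|f|\le F,\ \|f-f_*\|\ge\epsilon\}$. Then $\inf_{\mathcal A}\|f_0-f\|>\|f_0-f_*\|$, by Pythagoras in the first case and by separation in the second. If $\mu$ satisfies the sieve condition, choose $r$ strictly between these two numbers with $r^2<\beta$. Because of the envelope, the clipped expectation in Lemma~\ref{lem:luo} tends to $1+\|f_0-f\|^2$ as $c,R\to\infty$, uniformly on $\mathcal A$. That lemma and the lower bound on $\Lambda(\mu)$ give $\mu_n(\mathcal A)\to0$ in probability.

For $\mu=\Pi^I$ and $\psi=0$ we use the argument of \citet{schwartz}, which needs no sieve here. Under $p_f$, the statistic $e^{-(Y-f_0(X))^2/2}$ has mean $2^{-1/2}\E e^{-(f-f_0)^2(X)/4}$. The supremum of this mean over $\mathcal A$ is less than $2^{-1/2}$. Otherwise a sequence in $\mathcal A$ would tend to $f_0$ in probability, and hence in $L_2$. Hoeffding's inequality gives tests $\phi_n$ of $f_0$ against $\mathcal A$ with both errors at most $e^{-cn}$. Then $\E[(1-\phi_n)\int_{\mathcal A}\Lambda_f\,d\mu]\le e^{-cn}$, while $\Lambda(\mu)\ge e^{-o(n)}$. Again $\mu_n(\mathcal A)\to0$ in probability.

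\emph{Step 2 (drift and variance).} Let $m_n=\E W_n$. With the remainders of Lemma~\ref{lem:stable} for the two parts, $W_n=S_n-R_n^I+R_n^0$. So $m_{n+1}-m_n$ is bounded and $\Var W_n\le Cn$. In case (i), both posteriors are consistent, and therefore
\begin{equation}\label{eq:clt}
m_{n+1}-m_n\to a,\qquad (W_n-m_n)/\sqrt{vn}\Rightarrow N(0,1).
\end{equation}
In particular, $n_*\sim N$.

In case (ii), take $g=f_0$. The increments of $\E\log\Lambda^I=-\E R_n^I$ tend to zero. An increment of $-\E\log\Lambda^0$ is the expected Kullback--Leibler divergence from the law of $Y$ given $X$ to a predictive law that depends on $X$ only through $X_{-j}$. Among such laws the divergence is minimized by the law of $Y$ given $X_{-j}$, where it equals $\mathcal I$. Also $\mathcal I>0$, because $\mathcal I=0$ would imply $f_0=h$. Hence $\liminf(m_{n+1}-m_n)\ge\mathcal I$. Taking expectations in \eqref{eq:jensen} and using $\E\log\Lambda^I\le0$ gives $\limsup m_n/n\le\kappa^2/2$. So the limit points of $\kappa^2n_*/L$ lie in $[2,\kappa^2/\mathcal I]$.

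\emph{Step 3 (inversion).} In both cases $n_*\asymp L$, $m_{n_*}=L+O(1)$, and $m_{n'}-m_n\ge c(n'-n)-C$ for all $n'\ge n$. Fix a large $K$. By \eqref{eq:sandwich} and Chebyshev's inequality, for small $\omega$,
\[
P_n\le\delta_n+C/K^2<q\quad(n_0\le n\le n_*-K\sqrt L),\qquad P_{n_*+\lceil K\sqrt L\rceil}\ge1-C/K^2>q .
\]
Thus $n_q=n_*+O(\sqrt L)$. If \eqref{eq:clt} holds and $\delta_n\to0$, then $P_n=\Phi(a(n-n_*)/\sqrt{vN})+o(1)$ whenever $n=n_*+O(\sqrt L)$. Apply this to $P_{n_q-1}<q\le P_{n_q}$, and use $\kappa^2/a=2/\lambda$.
\end{proof}

\subsection{Tools for the Gaussian-process evidence}\label{app:tools}

Fix a component and drop the index $k$, except on $h_k$. If $T=0$, then $R=\Omega_k=0$, so assume $T\ne0$. Inner products in this subsection are those of $\HH$. Put $\bar k=\sup_xk(x,x)$, $k_x=k(x,\cdot)$, and
\begin{gather*}
\Sigma=\E[k_X\otimes k_X],\qquad \hat\Sigma=\sum_{i\le n}k_{X_i}\otimes k_{X_i},\qquad u_i=(I+n\Sigma)^{-1/2}k_{X_i},\\
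\Xi_i=u_i\otimes u_i-\E[u_i\otimes u_i],\qquad \Xi=\sum_i\Xi_i .
\end{gather*}
The operators $\Sigma$ and $T$ are trace class and have the same nonzero eigenvalues. Writing $\ell=\ell_n$, we have
\[
I+\Xi=(I+n\Sigma)^{-1/2}(I+\hat\Sigma)(I+n\Sigma)^{-1/2},\qquad \|u_i\|_\HH^2=\ell(X_i)\le\bar k,\qquad \E[u_i\otimes u_i]\preceq I/n .
\]
The effective dimension $d=d(n)=n\E\ell(X)=\tr\{nT(I+nT)^{-1}\}$ satisfies $0<d(1)\le d\le D$ for $n\ge1$. Also $D\to\infty$, and $D,A=o(n)$ by dominated convergence.

Let $f_n$ attain the minimum defining $A$, and put $r=h_k-f_n$ and $\eta=Y-h_k(X)$. Then $A=n\|r\|^2+\|f_n\|_\HH^2$. Since $h_k$ is a projection, $\E[\eta k_X]=0$ and $\E[\eta r(X)]=0$. The first-order condition for $f_n$ is $f_n=n\E[r(X)k_X]$. So
\[
\zeta^\eta=\sum_i\eta_ik_{X_i}\qquad\text{and}\qquad \zeta^r=\sum_i\{r(X_i)k_{X_i}-f_n/n\}
\]
are sums of centred independent vectors. Write $G(\zeta)=\ip{\zeta}{(I+\hat\Sigma)^{-1}\zeta}$. Gaussian integration gives
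\[
2R=\log\det(I+\hat\Sigma)+\min_{f\in\HH}\Big\{\sum_i(Y_i-f(X_i))^2+\|f\|_\HH^2\Big\}-\sum_i\eta_i^2 .
\]
Expanding the quadratic around $f_n$ yields the identity
\begin{equation}\label{eq:identity}
2R=\log\det(I+\hat\Sigma)+\hat A-G(\zeta^\eta+\zeta^r),\qquad
\hat A=\sum_i\{2\eta_ir(X_i)+r(X_i)^2\}+\|f_n\|_\HH^2 .
\end{equation}
We shall compare its three terms with $D$, $A$ and $M$.

\begin{lemma}[Pointwise control]\label{lem:point}
Under Assumption~\ref{ass:reg}, for large $n$ there are sets $\XX_n$, numbers $b_n=o(n)$ and probability measures $\nu_x\le b_nP_X$ on $\XX_n$, indexed by $x\in\XX_n$, with the following properties. For every $\epsilon>0$ there is $C_\epsilon$, independent of $n$, such that
\begin{equation}\label{eq:point}
f(x)^2\le\epsilon\|f\|_\HH^2+C_\epsilon\int f^2\,d\nu_x\qquad(f\in\HH,\ x\in\XX_n).
\end{equation}
Moreover, $\sup_{\XX_n}h_k^2=o(D)$ and
\[
\epsilon_n:=\sup_{\XX_n}\ell+(1+\bar k)^2n\,\E[(1+h_k^2)\ind_{\XX_n^c}]\to0 .
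\]
In case (b), $\epsilon_n=O(e^{-c\sqrt{\log n}})$.
\end{lemma}
\begin{proof}
Note that \eqref{eq:point} implies $\sup_{\XX_n}\ell\le\epsilon+C_\epsilon b_n/n$.

(a) Take $\XX_n=\supp P_X$, $\nu_x=P_X$ and $b_n=1$. If \eqref{eq:point} failed, there would be unit vectors $g_m\in\HH$ with $\|g_m\|_\infty^2>\epsilon+m\|g_m\|^2$. They are bounded and equicontinuous, so a subsequence converges uniformly. The limit is continuous and nonzero on $\supp P_X$, yet has $L_2$ norm zero. This is impossible.

(b) We prove a simple propagation-of-smallness bound \citep[cf.][]{vessella}. Let $\varrho=\sqrt{2\log n}$ and $\XX_n=\{|x|\le\varrho+1\}$. For $x\in\XX_n$ choose $x_0$ with $|x_0|\le\varrho-2$ and $|x-x_0|\le3$. Let $\nu_x$ be uniform on the unit ball around $x_0$. The Gaussian density is at least $ce^\varrho/n$ on this ball, so we may take $b_n=Cne^{-\varrho}$. The Gaussian tail gives $n\E[(1+h_k^2)\ind_{\XX_n^c}]\le C\varrho^pe^{-\varrho}$. Also $\sup_{\XX_n}h_k^2=O(\log n)=o(D)$, because $T$ has infinite rank.

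The spectral measure of $k$ is a finite sum of Gaussian measures. Hence the $m$th derivative of $f\in\HH$ in any unit direction is bounded by $C^m\sqrt{m!}\,\|f\|_\HH$. The Taylor polynomial $J$ of $f$ at $x_0$, of degree less than $m$, therefore has error at most $C^m\|f\|_\HH/\sqrt{m!}$ within distance $3$ of $x_0$. Expansion in Legendre polynomials on a cube inscribed in the unit ball gives $|J(x)|\le C^m\|J\|_{L_2(\nu_x)}$. Combining these bounds,
\[
f(x)^2\le C4^{-m}\|f\|_\HH^2+C^m\int f^2\,d\nu_x\qquad(m\ge1).
\]
This proves \eqref{eq:point}. Taking $m=\lfloor c\varrho\rfloor$ with $c$ small gives the rate for $\epsilon_n$.
\end{proof}

Splitting expectations over $\XX_n$ and its complement, and using $f_n^2\le\bar kA$, gives
\begin{equation}\label{eq:small}
n\E\ell^2\le\epsilon_n(d+1),\qquad \sup_{\|e\|_\HH=1}n\E\ip e{u_1}^4\le\epsilon_n,\qquad n\E[r^2\ind_{\XX_n^c}]\le2\epsilon_n(1+A).
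\end{equation}
In particular, for every fixed $e\in\HH$,
\begin{equation}\label{eq:direction}
\E\Big|\sum_{i\ge2}\ip e{\Xi_ie}\Big|\le\sqrt{\epsilon_n}\,\|e\|_\HH^2 .
\end{equation}
The empirical leverage of the first observation is
\[
\hat\ell=G(k_{X_1})=\sup_{f\in\HH}\frac{f(X_1)^2}{\|f\|_\HH^2+\sum_if(X_i)^2}\le\frac{\bar k}{1+\bar k}.
\]

\begin{lemma}[Leverage]\label{lem:lev}
Always $n\E\hat\ell\le d$. Under Assumption~\ref{ass:reg},
\[
n\E|\hat\ell-\ell(X_1)|=o(d),\qquad n\E\hat\ell^2=o(d),\qquad \sup_{x\in\XX_n}\E[\hat\ell\mid X_1=x]\to0 .
\]
\end{lemma}
\begin{proof}
By exchangeability, $n\E\hat\ell=\E\tr\{\hat\Sigma(I+\hat\Sigma)^{-1}\}$. This trace is concave in $\hat\Sigma$, so its mean is at most $d$.

Write $\ell=\ell(X_1)$, which we may assume positive, and $V=\ell^{-1}|\sum_{i\ge2}\ip{u_1}{\Xi_iu_1}|$. The test function $(I+n\Sigma)^{-1}k_{X_1}$ gives
\[
\hat\ell\ge\frac{\ell^2}{\ell+\ell V+\ell^2}\ge\ell(1-V-\ell).
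\]
By \eqref{eq:small} and \eqref{eq:direction}, $n\E(\ell-\hat\ell)_+=o(d)$. Since $\E\hat\ell\le\E\ell$, the first claim follows. The second follows from $\hat\ell^2\le\ell^2+C|\hat\ell-\ell|$.

For the third, let $\chi=d\nu_x/dP_X\le b_n$. Let $\Delta$ be the Hilbert--Schmidt distance between $(n-1)^{-1}\sum_{i\ge2}\chi(X_i)k_{X_i}\otimes k_{X_i}$ and its mean. Then $\E\Delta^2\le\bar k^2b_n/(n-1)$, and
\[
\int f^2\,d\nu_x\le\Delta\|f\|_\HH^2+\frac{b_n}{n-1}\sum_{i\ge2}f(X_i)^2 .
\]
By \eqref{eq:point}, $\hat\ell\le\epsilon+C_\epsilon\{\Delta+b_n/(n-1)\}$ when $X_1=x$. Take expectations, let $n\to\infty$, and then let $\epsilon\to0$.
\end{proof}

The next lemma uses a leave-one-out argument, in the tradition of \citet{zhang} and \citet{mr}. It avoids any bound on the operator norm of $\Xi$.

\begin{lemma}[Leave-one-out bound]\label{lem:loo}
Let $\zeta=\sum_i\zeta_i$, where $\zeta_i$ is a fixed centred, square-integrable, $\HH$-valued function of $(X_i,Y_i)$. Put $\alpha=G(\zeta_1)$. Then
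\[
\E G(\zeta)\le n\E\alpha+(1+\bar k)\Big\{n\E[\alpha\hat\ell]+\sqrt{n\E[\alpha\hat\ell]\,\E G(\zeta)}\Big\}.
\]
In particular, $\E G(\zeta)\le Cn\E\alpha$.
\end{lemma}
\begin{proof}
Let $f=(I+\hat\Sigma)^{-1}\zeta$, and let $f^-$ be the same function computed without the first observation. Then
\[
f-f^-=(I+\hat\Sigma)^{-1}\{\zeta_1-f^-(X_1)k_{X_1}\}.
\]
Put $\beta=\ip{\zeta_1}{(I+\hat\Sigma)^{-1}k_{X_1}}$. Evaluation at $X_1$ gives $f^-(X_1)=(f(X_1)-\beta)/(1-\hat\ell)$. Independence gives $\E\ip{\zeta_1}{f^-}=0$. Therefore
\[
\E G(\zeta)=n\E\ip{\zeta_1}{f-f^-}=n\E\Big[\alpha+\frac{\beta^2-\beta f(X_1)}{1-\hat\ell}\Big].
\]
Now use $\beta^2\le\alpha\hat\ell$, $(1-\hat\ell)^{-1}\le1+\bar k$, and $n\E f(X_1)^2=\E\ip f{\hat\Sigma f}\le\E G(\zeta)$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:gp}}

\begin{proof}[Proof of Proposition~\ref{prop:gp}]
In Lemma~\ref{lem:loo}, $\alpha=\eta_1^2\hat\ell$ for $\zeta^\eta$, and $\alpha\le2r(X_1)^2\hat\ell+2A/n^2$ for $\zeta^r$.

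\emph{Step 1 (first claim).} By concavity, $\E\log\det(I+\hat\Sigma)\le D=o(n)$. Next, $\E|\hat A|\le A+2\sqrt{nA\,\E\eta^2}=o(n)$. We have $\E G(\zeta^r)\le CA$. Finally, $\E G(\zeta^\eta)\le Cn\E[\eta_1^2\hat\ell]=o(n)$, since $\hat\ell\le1$ and $\E\hat\ell\to0$. So $\E|R|=o(n)$ by \eqref{eq:identity}.

From now on Assumption~\ref{ass:reg} holds. Then $\E[\eta^4\mid X]\le C$, and $M\le Cd$.

\emph{Step 2 (the determinant).} Let $\hat\ell_m$ be the leverage of $X_m$ among the first $m$ observations. The rank-one determinant formula gives $\log\det(I+\hat\Sigma)=-\sum_{m\le n}\log(1-\hat\ell_m)$. Each summand differs from $\hat\ell_m$ by at most $(1+\bar k)\hat\ell_m^2$. Since $D'(m)=d(m)/m$ is decreasing and at most $\bar k$, we have $\sum_{m\le n}d(m)/m=D+O(1)$. Lemma~\ref{lem:lev} now gives
\[
\E\Big|\log\det(I+\hat\Sigma)-\sum_{m\le n}\ell_m(X_m)\Big|=o(D).
\]
The last sum has mean $D+O(1)$ and variance $O(D)$. Thus $\E|\log\det(I+\hat\Sigma)-D|=o(D)$.

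\emph{Step 3 (the approximation term).} By \eqref{eq:point},
\[
\sup_{\XX_n}f_n^2\le\epsilon A+2C_\epsilon\Big(\frac{b_n}nA+\sup_{\XX_n}h_k^2\Big).
\]
Hence $\sup_{\XX_n}r^2=o(B_k)$, and $\sum_i(r^2\ind_{\XX_n})(X_i)$ has variance $o(B_k)A$. The sum over the complement has mean $o(B_k)$ by \eqref{eq:small}. The centred sum $\sum_i\eta_ir(X_i)$ has variance at most $CA$. Therefore $\E|\hat A-A|=o(B_k)$.

The last claim of Lemma~\ref{lem:lev} and \eqref{eq:small} also give $n\E[r(X_1)^2\hat\ell]=o(B_k)$. So $\E G(\zeta^r)=o(B_k)$.

\emph{Step 4 (the residual term).} By Lemma~\ref{lem:lev}, $n\E[\eta_1^2\hat\ell]=M+o(d)$ and $n\E[\eta_1^2\hat\ell^2]=o(d)$. Lemma~\ref{lem:loo} gives
\begin{equation}\label{eq:upper}
\E G(\zeta^\eta)\le M+o(d).
\end{equation}
For a lower bound put $w_i=\eta_iu_i$ and $w=\sum_iw_i$. Since $(I+\Xi)^{-1}\succeq I-\Xi$,
\[
G(\zeta^\eta)=\ip w{(I+\Xi)^{-1}w}\ge\underline G:=\|w\|_\HH^2-\ip w{\Xi w}.
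\]
The $w_i$ are centred, and $\E\ip e{w_i}^2\le C\|e\|_\HH^2/n$. The diagonal part of $\|w\|_\HH^2$ has mean $M$ and variance at most $Cn\E\ell^2$. Its off-diagonal part has second moment at most $2n^2\E\ip{w_1}{w_2}^2\le Cd$. Hence $\E|\|w\|_\HH^2-M|=O(\sqrt d)$.

Split $\ip w{\Xi w}=\sum_{i,l,m}\ip{w_i}{\Xi_lw_m}$ according to which indices coincide.
\begin{itemize}
\item For distinct indices, each term is centred in each of its three observations. The sum has second moment at most $6n^3\E[\ip{w_1}{u_2}^2\ip{w_3}{u_2}^2]\le Cn\E\ell^2$.
\item For $i=m\ne l$, the sum has $L_1$ norm at most $C\sqrt{\epsilon_n}\,d$, by \eqref{eq:direction}.
\item For $i=l\ne m$, or symmetrically, condition on the repeated observation. The $L_1$ norm is at most $Cn\E\|\Xi_1w_1\|_\HH\le Cn\E[(\ell+1/n)\ell^{1/2}]$.
\item For $i=l=m$, the $L_1$ norm is at most $Cn\E[(\ell+1/n)\ell]$.
\end{itemize}
Now $n\E\ell^2=o(d)$, $n\E\ell^{3/2}\le(d\,n\E\ell^2)^{1/2}=o(d)$, $\E\ell\to0$, and $d$ is bounded below. So $\E|\ip w{\Xi w}|=o(d)$, and $\E|\underline G-M|=o(D)$. Together with \eqref{eq:upper},
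\[
\E|G(\zeta^\eta)-M|\le\E[G(\zeta^\eta)-\underline G]+\E|\underline G-M|=o(D).
\]
Finally, $|G(\zeta^\eta+\zeta^r)-G(\zeta^\eta)|\le G(\zeta^r)+2\sqrt{G(\zeta^r)G(\zeta^\eta)}$, which has mean $o(B_k)$ by Step 3. Substitute the three approximations in \eqref{eq:identity}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1 (first order).} Proposition~\ref{prop:gp} and the law of large numbers give
\begin{equation}\label{eq:first}
n^{-1}\log\Lambda(k)\to-\|f_0-h_k\|^2/2\quad\text{in probability.}
\end{equation}
Hence $\gamma_n\to0$ and $W_n/n\to a$ in probability. For $\epsilon>0$, it follows that $\Prob(W_n>L)\to1$ at $n=\lceil(1+\epsilon)N\rceil$. It also follows that $\sup_{n\le(1-\epsilon)N}\Prob(W_n>L-C_0)\to0$, using tightness for any finite set of small $n$. By \eqref{eq:sandwich} and Assumption~\ref{ass:basic}(b), $n_q\sim N$. This proves (i).

If all components are regular, then $\Var\log\Lambda_{h_k}=O(n)$ and $\E|R_k|=O(B_k)$. On the event defining $\gamma_n$, for large $n$, some $|R_k|$ or some $|\log\Lambda_{h_k}-\E\log\Lambda_{h_k}|$ exceeds $cn$. The inequalities of Markov and Chebyshev give the stated bound on $\gamma_n$.

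\emph{Step 2 (reduction).} Let $U=C_1+\sum_{k\text{ leading}}|R_k-\Omega_k(n)|$, with $C_1\ge1$ a large constant. Since $g\ne h$, some leading kernel is nonzero, so $B(n)\to\infty$. Thus $\E U=o(B(n))$. The logarithm of a finite mixture is within a constant of the largest log evidence among its components. So $|W_n-S_n+\Omega(n)|\le U-C_0$ outside an event of probability $\gamma_n$. Put
\[
V=S_n-an+z_q\sqrt{vn},\qquad x_n=an-\Omega(n)-L-z_q\sqrt{vn}.
\]
By \eqref{eq:sandwich},
\begin{equation}\label{eq:sand2}
\Prob(V+x_n>U)-\gamma_n\le P_n\le\Prob(V+x_n>-U)+\delta_n+\gamma_n .
\end{equation}

\emph{Step 3 (anti-concentration).} We claim that
\begin{equation}\label{eq:anti}
\sup_x\Prob(|V+x|\le U)\le C\,\E U/\sqrt n .
\end{equation}
This plays the role of the randomized concentration inequality of \citet{cs}. Here the Gaussian noise gives a direct proof.

Let $b=((g-h)(X_i))_{i\le n}$. Since $g-h$ is bounded and nonzero, $|b|\ge c\sqrt n$ except with probability $O(1/n)$. Condition on the design and on the part of the noise vector orthogonal to $b$. Then $V=|b|Z+\text{const}$ with $Z\sim N(0,1)$. By \eqref{eq:identity}, each $R_k-\Omega_k(n)$ is a polynomial of degree at most two in $Z$. Norms on such polynomials are equivalent, so $U\le C(1+Z^2)\bar U$, where $\bar U$ is the conditional mean of $U$. For all $y\in\mathbb R$ and $\epsilon>0$,
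\[
\Prob\{|Z-y|\le\epsilon(1+Z^2)\}\le\sum_{m\in\mathbb Z}2\epsilon\{1+(|m|+1)^2\}\sup_{[m,m+1]}\Phi'\le C\epsilon .
\]
Take $\epsilon=C\bar U/|b|$ and average to obtain \eqref{eq:anti}.

\emph{Step 4 (inversion).} The Berry--Esseen theorem gives $\Prob(V+y>0)=\Phi(z_q+y/\sqrt{vn})+O(n^{-1/2})$, uniformly in $y$. Write $x=x_n$ and $\mathcal E=\{U>|x|/2,\ |V+x|\le U\}$. By Markov's inequality and \eqref{eq:anti}, $\Prob(\mathcal E)\le C\E U/\max(|x|,\sqrt n)$.

Outside $\mathcal E$, if $x>0$ then $V+x/2>0$ implies $V+x>U$. Outside $\mathcal E$, if $x<0$ then $V+x>-U$ implies $V+x/2>0$. Hence \eqref{eq:sand2} gives
\[
\operatorname{sign}(x)(P_n-q)\ge\frac{c|x|-C\E U}{\max(|x|,\sqrt n)}-\frac C{\sqrt n}-\delta_n-\gamma_n .
\]
For large $n$ and a large constant $C_2$, the right side is positive whenever $|x|\ge C_2\{\E U+\sqrt n(\delta_n+\gamma_n)\}$. Thus $P_{n_q}\ge q$ bounds $x_{n_q}$ from below, and $P_{n_q-1}<q$ bounds $x_{n_q-1}$ from above, by quantities of this size.

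Each of $D_k,A_k,M_k$ is nondecreasing in $n$, and nonincreasing after division by $n$. Since $M_k\le CD_k$, we get $B(n)\sim B(N)$ and $\Omega(n)=\Omega(N)+o(B(N))$ whenever $n\sim N$. By Step 1,
\[
an_q=L+\Omega(N)+z_q\sqrt{vn_q}+o(B(N))+O(\bar\delta\sqrt L).
\]
In particular, $n_q-N=O(B(N)+\sqrt N)$. Hence $\sqrt{n_q}-\sqrt N=O(1+B(N)/\sqrt N)=o(B(N))$. Multiplying by $\kappa^2/a=2/\lambda$ gives \eqref{eq:main}.
\end{proof}

\subsection{Proof for Section~\ref{sec:spurious}}

Under $N(0,1)$, a one-dimensional squared-exponential kernel has eigenvalues $c\,b^m$, $m\ge0$, for some $c>0$ and $b\in(0,1)$ \citep[Section 4.3.1]{rw}. A term in $u$ variables has as eigenvalues the products of $u$ such sequences. Summing over them gives $d\asymp\log^un$ and $D\asymp\log^{u+1}n$. Both $d$ and $D$ are subadditive in the kernel. For $d$ this follows from $\tr\{nT_1(I+nT_1+nT_2)^{-1}\}\le\tr\{nT_1(I+nT_1)^{-1}\}$, and for $D$ by integrating $D'(n)=d(n)/n$.

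\begin{proof}[Proof of Theorem~\ref{thm:spurious}]
By \eqref{eq:first}, a component with $\|f_0-h_k\|>\kappa$ has an exponentially small Bayes factor against $\Pi^0$. Fix a component $k$ with equality. Then $h_k=h=h_{k_0}$, by uniqueness of the projection. Let $u\ge1$ be the largest number of variables in a deleted term. It suffices to show that $R_k-R_{k_0}\ge c\log^{u+1}n$ with probability tending to one. We use that $\HH_{k_0}\subseteq\HH_k$ with $\|f\|_{\HH_k}\le\|f\|_{\HH_{k_0}}$. In particular, $A_k\le A_{k_0}$ and $\ell_{k,n}\ge\ell_{k_0,n}$.

\emph{Step 1 (a finer expansion).} Take either kernel, with the notation of Appendix~\ref{app:tools} and $w=(I+n\Sigma)^{-1/2}\zeta^\eta$. Put $w'=(I+n\Sigma)^{-1/2}\zeta^r$. By \eqref{eq:small},
\[
\E\|\Xi\|_{\rm HS}^2+\E(\tr\Xi)^2\le2\epsilon_n(d+1),\qquad \E\|w'\|_\HH^2\le n\E[r^2\ell]\le C\epsilon_n(1+A).
\]
Here $d$, $A$ and $\E\|w\|_\HH^2=M$ are bounded by powers of $\log n$, whereas $\epsilon_n=O(e^{-c\sqrt{\log n}})$. On $\{\|\Xi\|_{\rm HS}\le\frac12\}$ we have $|\log\det(I+\Xi)-\tr\Xi|\le\|\Xi\|_{\rm HS}^2$. It follows that
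\[
\log\det(I+\hat\Sigma)=D+o_P(1),\qquad G(\zeta^\eta+\zeta^r)=\ip{w+w'}{(I+\Xi)^{-1}(w+w')}=\|w\|_\HH^2+o_P(1).
\]
Also $\E|\hat A|\le C(1+A)$. Write $H_k$ for $\|w\|_\HH^2$ under kernel $k$, and set $H_{k_0}=0$ if $k_0=0$. By \eqref{eq:identity},
\begin{equation}\label{eq:diff}
2(R_k-R_{k_0})=(D_k-D_{k_0})-(H_k-H_{k_0})+o_P(\log^2n).
\end{equation}

\emph{Step 2 (the gain).} The formula
\[
H_k=\sup_{f\in\HH_k}\Big\{2\sum_i\eta_if(X_i)-n\|f\|^2-\|f\|_{\HH_k}^2\Big\}
\]
shows that $H_k\ge H_{k_0}$. The difference has mean
\[
n\E[\eta^2(\ell_{k,n}-\ell_{k_0,n})(X)]\le C(d_k-d_{k_0})\le Cd_{k-k_0}=O(\log^un).
\]
So $H_k-H_{k_0}=O_P(\log^un)$.

\emph{Step 3 (the penalty).} Let $Qf=f-\E[f\mid X_{-j}]$, and let $T'$ be the operator of a deleted term in $u$ variables. Since $T_{k_0}Q=0$, we have $(I+nT_{k_0})^{-1}\succeq Q$. Therefore
\[
D_k-D_{k_0}\ge\log\det\{I+nT'^{1/2}(I+nT_{k_0})^{-1}T'^{1/2}\}\ge\log\det(I+nQT'Q).
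\]
The covariates are independent, so $QT'Q$ is the tensor product defining $T'$, with its $j$th factor compressed to functions of mean zero. This subspace has codimension one. By interlacing, the compressed factor has $m$th eigenvalue at least $c\,b^{m+1}$. Hence $D_k-D_{k_0}\ge c\log^{u+1}n$, which dominates the other terms in \eqref{eq:diff}.
\end{proof}

\subsection{Proof for Section~\ref{sec:toy}}

\begin{proof}[Proof of Corollary~\ref{cor:toy}]
\emph{Step 1 (the linear term).} Let $\phi$ be the $N(0,\frac12)$ density, and let $f=(x\ind_{[-K,K]})*\phi$. The kernel $e^{-(x-x')^2/2}$ is proportional to $(\phi*\phi)(x-x')$. So $f$ belongs to its Hilbert space, with squared norm $O(K^3)$. By Jensen's inequality, $\|x-f\|^2\le\E[Z^2\ind\{|Z|>K\}]$ for $Z\sim N(0,\frac32)$. With $K=2\sqrt{\log n}$ this is $o(1/n)$. Thus, for any structure containing $x_3$, the cost of approximating $h=0.8x_3$ is $O(\log^{3/2}n)$. In particular, $h$ lies in its support.

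\emph{Step 2 (spurious structures).} Put $f_1=\sin(x_1x_2)$. It is orthogonal to every function that omits $x_1$ or omits $x_2$. So a spurious component has $h_k=h$ if it contains $x_3$, and $h_k=0$ otherwise. Deleting its terms in $x_1$ gives a null structure. By Step 1, the conditions of Theorem~\ref{thm:spurious} on these components hold. Step 3 below shows that $\psi=0$, so the theorem gives $\delta_n\to0$.

\emph{Step 3 (the spectral measure of $f_1$).} Let $T$ be the operator of $e^{-|x-x'|^2/2}$ under $N(0,I_2)$. For $m\ge1$ and independent $X^{(0)},\dots,X^{(m)}$,
\[
\ip{f_1}{T^mf_1}=\E\Big[f_1(X^{(0)})f_1(X^{(m)})\prod_{l=1}^me^{-|X^{(l)}-X^{(l-1)}|^2/2}\Big].
\]
Rotate coordinates so that $x_1x_2=(y_1^2-y_2^2)/2$, and use $2\sin\alpha\sin\beta=\operatorname{Re}(e^{\mathrm i(\alpha-\beta)}-e^{\mathrm i(\alpha+\beta)})$. Each of the two expectations is a Gaussian integral times its complex conjugate. Hence
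\[
\ip{f_1}{T^mf_1}=\tfrac12\big(|\det J_+|^{-1}-|\det J_-|^{-1}\big),
\]
where $J_\pm$ is tridiagonal of order $m+1$, with off-diagonal entries $-1$ and diagonal $(2-\mathrm i,3,\dots,3,2\pm\mathrm i)$.

Let $\mathsf F_l$ be the Fibonacci numbers, with $\mathsf F_0=0$, $\mathsf F_2=1$ and $\mathsf F_{-2}=-1$. They satisfy $\mathsf F_{l+2}=3\mathsf F_l-\mathsf F_{l-2}$. With end entries $\alpha,\beta$, the determinant is therefore $\alpha\beta\mathsf F_{2m}-(\alpha+\beta)\mathsf F_{2m-2}+\mathsf F_{2m-4}$. Put $y=\varphi^{-2m-1}$. Binet's formula gives
\[
\det J_+=\mathsf F_{2m}+\mathsf F_{2m+2}=y^{-1}-y,\qquad |\det J_-|=|(1-2\mathrm i)\mathsf F_{2m+1}|=y^{-1}+y .
\]
So, with $\theta_i=\varphi^{-4i-3}$,
\[
\ip{f_1}{T^mf_1}=\frac{y^3}{1-y^4}=\sum_{i\ge0}\theta_i(\theta_i^2)^m .
\]
This also holds at $m=0$, where both sides equal $\kappa^2$. A compactly supported measure is determined by its moments. Hence the spectral measure of $f_1$ has mass $\theta_i$ at the eigenvalue $\theta_i^2$, for $i\ge0$. It has no mass at zero, so $f_1$ lies in the support of the pair term. Thus $\psi=0$.

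\emph{Step 4 (assembly).} The leading components are those containing $x_3$, and they satisfy Assumption~\ref{ass:reg}(b). Consider the subspace of functions of $(x_1,x_2)$ that are odd in each argument. The additive terms annihilate it, and the pair term on $\{1,2\}$ preserves it. It contains $f_1$ and is orthogonal to $h$. For a leading informative component, $A_k$ is therefore the sum of the costs of $f_1$ and $h$. Restore $\sigma$ and put $x=s\sqrt n/\sigma$. Then
\[
A_k(n)=\frac x{s^2}\sum_{i\ge0}\frac{x\theta_i}{1+x^2\theta_i^2}+O(\log^{3/2}n)=\frac x{s^2}\Psi(\log x)+O(\log^{3/2}n),
\]
since the terms with $i<0$ sum to $O(1/x)$. For leading components, $D_k$ and $M_k$ are $O(\log^3n)$. Hence
\[
2\Omega(n)=\frac x{s^2}\Psi(\log x)+O(\log^3n),\qquad B(n)\asymp\sqrt n .
\]
Finally, $\lambda=1$, $N=2\sigma^2L/\kappa^2$ and $v=\kappa^2/\sigma^2+\Var(f_1^2)/(4\sigma^4)$. Substituting in \eqref{eq:main} proves the corollary.
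\end{proof}

\end{document}
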